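# Compressive Source Separation: The Cost of Decorrelation with Channel-by-Channel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $\rho$ source images of $n_1$ pixels, mixed into $n_2$ channels by a known matrix. The sources have $k$ nonzero coefficients in total, split among them in an unknown way. Golbabaee, Arberet and Vandergheynst showed that the channels can be sampled separately and the mixing matrix then removed from the recovery problem. This *decorrelation* costs $O(\rho k\log(n_1/k))$ measurements.

We show that surplus channels lower this cost. Let $d$ be the largest integer with $\binom{\rho+d-1}{d}\le n_2$, and assume $k\ge\max(\rho^3,n_2)$ and $n_1\ge\rho k$. For almost every mixing matrix, the factor $\rho$ can be replaced by $1+(\rho-1)/d$. Up to an absolute constant, this is optimal among decorrelating schemes that either discard no information or choose each channel's sampling matrix continuously from that channel's own mixing coefficients. For exponential spectra with equally spaced rates we obtain the factor $n_2/(n_2-\rho+1)$, whose order is optimal in the worst case among all channel-by-channel schemes. These counts do not depend on the conditioning of the mixture, but the amplification of sensor noise does.

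## I. Introduction

A hyperspectral camera records a scene in a few hundred spectral bands, although the scene often contains only a handful of materials. When the spectra of these materials are known, the data cube is determined by one abundance image per material. These images are compressible, so one can hope to obtain them from few linear measurements.

Golbabaee, Arberet and Vandergheynst [1] analyzed this problem. For a dense random sensor, their bound grows with the squared condition number of the mixing matrix $\mathbf H$. To remove this dependence, they sample all channels with one matrix and apply the pseudo-inverse of $\mathbf H$ to the result. This suits instruments that cannot combine different bands optically.

The price is that every source receives enough measurements to carry all $k$ nonzero coefficients. Their general bound is therefore of order $\rho k\log(n_1/k)$. They remove the factor $\rho$ when the coefficients are evenly split and there is no noise.

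This paper asks how much of the factor $\rho$ is necessary when the split is unknown. A sensor that could combine bands would avoid it, by inverting $\mathbf H$ first and then taking dense measurements. For a sensor that treats channels separately, we find that the answer depends on the number of channels. Throughout, $n_2\ge\rho\ge2$, and

$$
d=\max\Big\{t\ge1:\binom{\rho+t-1}{t}\le n_2\Big\},\qquad \kappa=1+\frac{\rho-1}{d}. \tag{1}
$$

For $k\ge\max(\rho^3,n_2)$ and $n_1\ge\rho k$, we prove the following.

- For almost every $\mathbf H$, $O(\kappa k\log(en_1/k))$ channel-by-channel measurements suffice. The resulting $\ell_1$ problem has a sensing operator that does not involve $\mathbf H$.
- Every decorrelating scheme that is *lossless* or *local* (Definition 1) needs this many, up to an absolute constant. The scheme of [1] and ours have both properties.
- For exponential spectra with equally spaced rates, $2\rho$ channels already give $O(k\log(en_1/k))$ measurements.

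Section II fixes the model and Section III describes the acquisition scheme. Section IV reviews earlier work and states the bounds. Section V treats exponential spectra. The longer proofs are in the Appendix.

## II. Background and Notations

### A. Channel-by-Channel Sampling of a Linear Mixture

The sources are the columns $\mathbf S_i$ of $\mathbf S\in\mathbb R^{n_1\times\rho}$. We write $\mathbf S=\Psi\Theta$, where $\Psi$ is an orthonormal basis of $\mathbb R^{n_1}$. The matrix $\Theta$ is $k$-sparse if it has at most $k$ nonzero entries, and $\Theta_k$ denotes a best $k$-sparse approximation.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are entrywise. Logarithms are natural, and $c,C,c_0,c_1$ are positive absolute constants.

The mixing matrix $\mathbf H\in\mathbb R^{n_2\times\rho}$ has rows $h_j^T$, so channel $j$ is the image $\mathbf Sh_j$. A *channel-by-channel scheme* records

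$$
y_j=A_j\mathbf Sh_j+z_j,\qquad j=1,\dots,n_2, \tag{2}
$$

where $z$ is noise. The matrices $A_j$ may depend on $\mathbf H$, may be empty, and have at most $m$ rows in total. The linear functionals of $\mathbf S$ observed by the scheme form the space

$$
\mathcal R(\mathbf H)=\operatorname{span}\{a h_j^T:\ a^T\text{ is a row of }A_j,\ 1\le j\le n_2\},
$$

whose dimension is at most $m$.

### B. Decorrelating Schemes

Let $\mathcal B$ be a linear operator on $\mathbb R^{n_1\times\rho}$ with row space $\mathcal R_0=(\ker\mathcal B)^\perp$. The noiseless measurements determine $\mathcal B(\mathbf S)$ exactly when $\mathcal R_0\subseteq\mathcal R(\mathbf H)$.

**Definition 1.** A scheme is *decorrelating*, with effective operator $\mathcal B$, if $\mathcal R_0\subseteq\mathcal R(\mathbf H)$ for all $\mathbf H$ in some nonempty open set $\mathcal H$. It is

- *lossless* if $\mathcal R(\mathbf H)=\mathcal R_0$ on $\mathcal H$, with no restriction on how the $A_j$ depend on $\mathbf H$;
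- *local* if each $A_j$ is a continuous function of $h_j$ alone, with no restriction on the post-processing.

The *spatial rank* of $\mathcal B$ is the dimension of the span of all columns of all matrices in $\mathcal R_0$.

In [1], $\mathcal B(\mathbf S)=\widetilde A\mathbf S$ for a core matrix $\widetilde A$ with $\widehat m$ rows. The spatial rank is $\widehat m$, and sampling $\rho$ independent channels costs $\rho\widehat m$ measurements.

### C. Recovery by $\ell_1$ Minimization

From decorrelated data $y^*=\mathcal B(\mathbf S)+z^*$ with $\|z^*\|_2\le\varepsilon^*$, we compute

$$
\widehat\Theta\in\arg\min\|\Theta\|_1\quad\text{s.t.}\quad\|y^*-\mathcal B(\Psi\Theta)\|_2\le\varepsilon^*. \tag{3}
$$

Let $\delta_k$ be the least $\delta$ such that $\big|\|\mathcal B(\Psi\Theta)\|_2^2-\|\Theta\|_2^2\big|\le\delta\|\Theta\|_2^2$ for all $k$-sparse $\Theta$. By Candès' theorem [2], $\delta_{2k}\le1/3$ implies that, for every $\Theta$,

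$$
\|\widehat\Theta-\Theta\|_2\le c_0k^{-1/2}\|\Theta-\Theta_k\|_1+c_1\varepsilon^*. \tag{4}
$$

## III. Polynomial Acquisition Schemes

### A. An Example with Two Sources

Let the channel with mixing coefficients $(s,t)$ use the matrix $sG_1+tG_2$. It records

$$
s^2\,G_1\mathbf S_1+st\,(G_2\mathbf S_1+G_1\mathbf S_2)+t^2\,G_2\mathbf S_2 .
$$

Three generic channels determine the three coefficients of this quadratic form, and these do not involve $\mathbf H$. Each source has been probed by both $G_1$ and $G_2$, using three blocks of measurements. A common core matrix would need four.

### B. The Effective Operator

Let $\Omega$ be a finite set of integer vectors, and let $\omega_1,\dots,\omega_\rho$ be distinct integer vectors of the same length. Put $\Omega^+=\Omega+\{\omega_1,\dots,\omega_\rho\}$. For $\alpha\in\Omega$, draw independent $b\times n_1$ matrices $G_\alpha$ with i.i.d. $\mathcal N(0,1)$ entries. With $N=b|\Omega|$, define

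$$
\mathcal B(\mathbf S)_\beta=N^{-1/2}\sum_{i:\ \beta-\omega_i\in\Omega}G_{\beta-\omega_i}\mathbf S_i,\qquad\beta\in\Omega^+. \tag{5}
$$

Every source is seen through all $N$ Gaussian rows, while the output has length $b|\Omega^+|$.

### C. Acquisition and Decorrelation

Take $\Omega=\{\alpha\in\mathbb N^\rho:\sum_i\alpha_i=d-1\}$ and $\omega_i=e_i$. Then $\Omega^+$ indexes the monomials of degree $d$, so

$$
|\Omega^+|=\binom{\rho+d-1}{d}\le n_2,\qquad |\Omega^+|/|\Omega|=\kappa .
$$

We sample the first $|\Omega^+|$ channels with

$$
A_j=N^{-1/2}\sum_{\alpha\in\Omega}h_j^\alpha\,G_\alpha,\qquad h^\alpha=\prod_i h(i)^{\alpha_i}. \tag{6}
$$

Expanding the product gives $A_j\mathbf Sh_j=\sum_{\beta\in\Omega^+}h_j^\beta\,\mathcal B(\mathbf S)_\beta$. Let $V(\mathbf H)$ be the square matrix with entries $h_j^\beta$. Whenever it is invertible,

$$
y^*:=(V(\mathbf H)^{-1}\otimes\mathrm{Id}_b)\,y=\mathcal B(\mathbf S)+z^*,\qquad \|z^*\|_2\le\frac{\|z\|_2}{\sigma_{\min}(V(\mathbf H))}. \tag{7}
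$$

Distinct monomials are linearly independent functions, so $\det V(\mathbf H)$ is a nonzero polynomial. Hence (7) holds on an open set whose complement has measure zero. The scheme is local and lossless. For $d=1$ it is the scheme of [1], applied to $\rho$ channels.

## IV. Main Theoretical Analysis

We first review related work, and then give the upper and lower bounds.

### A. Block-Diagonal Sampling and Interference Alignment

Separate sampling of correlated sparse signals goes back to distributed compressive sensing [3]. Repeated blocks are studied in [4], [5]. Independent random blocks are analyzed in [6], [7], and related multi-sensor models in [8].

The bounds in [6]–[8] assume an orthonormality or isometry condition and depend on a coherence parameter. For a well-conditioned mixture with evenly spread entries, such bounds already give $k$ times logarithmic factors. Our concern is a bound that holds however ill-conditioned or uneven the mixture is. The best earlier bound of that kind known to us is the one in [1].

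The use of monomials in (6) is borrowed from the interference alignment of Cadambe and Jafar [9]. The channel diversity needed for alignment in wireless networks is studied in [10], [11]. Our lower bound concerns a different model, and its proof uses scaling and Gaussian moments.

### B. Guarantees for Source Recovery

**Proposition 1.** *Let $0<\delta<1$ and $1\le k\le\rho n_1$. For any $\Omega$ and any distinct $\omega_i$, suppose that*

$$
N\ge C\delta^{-2}\big(k\log(e\rho n_1/k)+\rho^3\log(e\rho)\big).
$$

*Then the operator (5) has $\delta_k\le\delta$ with probability at least $1-2e^{-c\delta^2N/\rho}$.*

The proof is in Appendix A. Apply it with order $2k$ and $\delta=1/3$, and combine it with (4) and (7). This gives the following result.

**Theorem 1.** *Let $1\le k\le\rho n_1/2$, and put*

$$
N_0=C\big(k\log(e\rho n_1/k)+\rho^3\log(e\rho)\big),\qquad b=\lceil N_0/|\Omega|\rceil .
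$$

*The scheme (6) takes $m\le\kappa N_0+n_2$ measurements. With probability at least $1-2e^{-cN_0/\rho}$, the following holds simultaneously for all $\mathbf H$ with $\det V(\mathbf H)\ne0$, all $\Theta$, and all noise vectors with $\|z\|_2\le\varepsilon$. Every solution of (3) with $\varepsilon^*=\varepsilon/\sigma_{\min}(V(\mathbf H))$ satisfies (4).*

**Remark 1.** The number of measurements and the error caused by imperfect sparsity do not depend on $\mathbf H$. The noise level $\varepsilon^*$ does, as it does after the decorrelation step of [1]. For $d>1$ it can be much larger than for $d=1$. We make no optimality claim about noise, and we assume that the mixture model and $\mathbf H$ are exact.

### C. A Lower Bound for Decorrelating Schemes

The next theorem does not involve sparsity or a decoder. It is proved in Appendix B.

**Theorem 2.** *If a decorrelating scheme is lossless or local, and its effective operator has spatial rank $N$, then $m\ge\kappa N/75$.*

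The spatial rank is bounded below by a standard packing argument (see [12]), which we recall in Appendix C.

**Lemma 1.** *Let $2\le k\le n_1$. Suppose a subspace $F\subseteq\mathbb R^{n_1}$ satisfies $\|x_T\|_1\le\frac34\|x\|_1$ for all $x\in F$ and all $|T|\le k$. Then $F$ has codimension at least $ck\log(en_1/k)$.*

Suppose that noiseless $\ell_1$ minimization recovers all $k$-sparse matrices. If $\Theta$ is in the null space, then $\Theta_T$ and $-\Theta_{T^c}$ have the same measurements. Therefore

$$
\|\Theta_T\|_1\le\tfrac12\|\Theta\|_1\qquad\text{for every set }T\text{ of at most }k\text{ entries}. \tag{8}
$$

**Corollary 1.** *Let $k\ge\max(\rho^3,n_2)$ and $n_1\ge\rho k$. Consider the lossless or local decorrelating schemes for which (3), with $\varepsilon^*=0$, recovers every $k$-sparse $\Theta$. Their least number of measurements $m^\star$ satisfies*

$$
c\,\kappa k\log(en_1/k)\le m^\star\le C\,\kappa k\log(en_1/k).
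$$

*Proof.* Under these assumptions $N_0+n_2\le Ck\log(en_1/k)$, so Theorem 1 gives the upper bound.

For the lower bound, let $F$ consist of the $x$ for which $\Psi x$ is orthogonal to all columns of all matrices in $\mathcal R_0$. Its codimension is the spatial rank $N$. For $x\in F$, the matrix $\Theta=xe_1^T$ is in the null space. By (8) and Lemma 1, $N\ge ck\log(en_1/k)$. Now apply Theorem 2. ∎

**Remark 2.** Theorem 1 cannot be extended to every $\mathbf H$ of full column rank. Suppose each $h_j$ is a coordinate vector, so that each source is seen only by its own channels. Applying (8) and Lemma 1 to each source gives $m\ge c\rho k\log(en_1/k)$ for any channel-by-channel scheme with $\ell_1$ recovery, when $2\le k\le n_1$. So the bound of [1] has the optimal order if no full-rank mixture may be excluded.

### D. Conclusions on the Theoretical Bounds

Table I lists the factor that multiplies $k\log(en_1/k)$, under the assumptions of Corollary 1 and with an unknown split of the coefficients.

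**Table I.** Measurement bounds for channel-by-channel sampling with $\ell_1$ recovery.

| Scheme | Mixing matrices | Factor | Order is optimal among |
|---|---|---|---|
| Common core matrix [1] | all of full column rank | $\rho$ | all schemes, for the worst $\mathbf H$ |
| Theorem 1 | almost all | $1+(\rho-1)/d$ | lossless or local decorrelating schemes |
| Theorem 3 below | Vandermonde | $n_2/(n_2-\rho+1)$ | all schemes, for the worst nodes |

If $n_2=\rho^a$ for a fixed integer $a$ and $\rho$ is large, then $d=a$ and the gain over [1] is a constant. Conversely, $\kappa\le2$ as soon as $n_2\ge\binom{2\rho-2}{\rho-1}$. Since $n_2\ge2^{\min(d,\rho-1)}$, a bounded factor requires exponentially many channels in the classes of Definition 1.

With $224$ bands and six sources, $d=4$ and $\kappa=9/4$. We have not tracked the constants needed to turn this into a numerical saving.

## V. Application to Exponential Spectra

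Theorem 2 requires a scheme to work on an open set of mixtures, so structured spectra can escape it. Suppose source $i$ decays at rate $\lambda+(i-1)\Delta$ and channel $j$ is recorded at time $\tau_j$. Up to a gain in each channel,

$$
[\mathbf H]_{j,i}=t_j^{\,i-1},\qquad t_j=e^{-\Delta\tau_j}. \tag{9}
$$

These Vandermonde matrices can be arbitrarily ill-conditioned.

**Theorem 3.** *Let $k\ge\max(\rho^3,n_2)$ and $n_1\ge\rho k$. Let $[\mathbf H]_{j,i}=t_j^{\,i-1}$ with distinct real nodes $t_j$, and put*

$$
m_0=\frac{n_2}{n_2-\rho+1}\,k\log(en_1/k).
$$

1. *There is a channel-by-channel scheme with $m\le Cm_0$ for which noiseless $\ell_1$ minimization satisfies (4) with $\varepsilon^*=0$.*
2. *If $|t_j|\le1/(3\rho)$ for all $j$, then every channel-by-channel scheme for which $\ell_1$ minimization recovers all $k$-sparse $\Theta$ has $m\ge cm_0$.*

*Proof.* For the first part, take $\Omega=\{0,\dots,n_2-\rho\}$, $\omega_i=i-1$, and $A_j=N^{-1/2}\sum_{\alpha\in\Omega}t_j^\alpha G_\alpha$. Then

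$$
A_j\mathbf Sh_j=\sum_{\beta=0}^{n_2-1}t_j^\beta\,\mathcal B(\mathbf S)_\beta .
$$

By interpolation, the measurements are equivalent to $\mathcal B(\mathbf S)$. Proposition 1 applies with $b=\lceil N_0/|\Omega|\rceil$, and $m=bn_2\le Cm_0$.

For the second part, let $J$ consist of the $\rho-1$ channels with the most rows. The other channels have at most $m(n_2-\rho+1)/n_2$ rows in total. Let $v\in\mathbb R^\rho$ be the coefficient vector of $\prod_{j\in J}(t-t_j)$. Then

$$
h_j^Tv=0\ \ (j\in J),\qquad v_\rho=1,\qquad \|v\|_1\le\big(1+\tfrac1{3\rho}\big)^{\rho}<\tfrac32 .
$$

If $A_j\Psi x=0$ for all $j\notin J$, then $\Theta=xv^T$ is in the null space. Applying (8) to entries of its last column gives $\|x_T\|_1\le\frac34\|x\|_1$ for $|T|\le k$. Lemma 1 completes the proof. ∎

The second argument is a cut-set bound. The same ratio appears in the repair bandwidth of regenerating codes [13].

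## VI. Conclusion

Sampling each channel with a polynomial in its own mixing coefficients extends the decorrelation of [1] to higher degrees. For almost every mixture, and in the regime of Corollary 1, this lowers the factor $\rho$ to $1+(\rho-1)/d$. No lossless or local decorrelating scheme improves on it by more than a constant.

Two questions remain open. One is whether the lower bound holds for arbitrary channel-by-channel schemes on some open set of mixtures. The other is the best trade-off between the number of measurements and the amplification of noise.

## Appendix

### A. Proof of Proposition 1

Restricted isometry bounds for structured matrices are often obtained by decoupling followed by chaining [14]. We decouple in the same way. We then fix two $\rho\times\rho$ Gram matrices approximately and use a Gaussian comparison, as in Chevet's inequality. Asymptotic comparison theorems for matrix variables appear in [15], [16]; an elementary estimate is enough here.

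We use two classical facts [17].

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Concentration.** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(f\ge\mathbb Ef+t)\le e^{-t^2/(2\ell^2)}$. For $\nu$ such functions, $\mathbb E\max_af_a\le\max_a\mathbb Ef_a+\ell\sqrt{2\log\nu}$.

*Notation.* By rotation invariance we may take $\Psi=\mathrm{Id}$. Stack the $G_\alpha$ into $G\in\mathbb R^{N\times n_1}$. Let $J_i$ be the isometry that moves block $\alpha$ to block $\alpha+\omega_i$. For $W\in\mathbb R^{N\times\rho}$ put $\mathcal L(W)=\sum_iJ_iW_i$, so that $\mathcal B(\mathbf S)=N^{-1/2}\mathcal L(G\mathbf S)$.

Since the $\omega_i$ are distinct, $\operatorname{tr}(J_i^TJ_l)=0$ for $i\ne l$. Hence, if $W$ has independent $\mathcal N(0,Q)$ rows,

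$$
\mathbb E\|\mathcal L(W)\|_2^2=N\operatorname{tr}Q. \tag{10}
$$

For an output vector $u$, let $\tilde u\in\mathbb R^{N\times\rho}$ have columns $J_i^Tu$. Each column has norm at most $\|u\|_2$, and

$$
\langle u,\mathcal L(G\mathbf S)\rangle=\langle G,\tilde u\mathbf S^T\rangle,\qquad\|\tilde u\mathbf S^T\|_2\le\sqrt\rho\,\|u\|_2\|\mathbf S\|_2. \tag{11}
$$

Let $\mathcal T$ be the set of $k$-sparse $\mathbf S$ with $\|\mathbf S\|_2\le1$, and put

$$
w=2\sqrt{k\log(e\rho n_1/k)},\qquad\nu=(1+4\rho)^{\rho^2},\qquad w'=\sqrt{\rho\log\nu}.
$$

If $\Gamma\in\mathbb R^{n_1\times\rho}$ has centered Gaussian entries of variance at most $\sigma^2$, with arbitrary correlations, then

$$
\mathbb E\sup_{\mathbf S\in\mathcal T}\langle\Gamma,\mathbf S\rangle\le\sigma w. \tag{12}
$$

To see this, take $\sigma=1$ and let $Y$ be the sum of the $k$ largest squared entries. The supremum equals $\sqrt Y$, and Jensen's inequality gives

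$$
e^{\mathbb EY/(4k)}\le k^{-1}\sum_{p,i}\mathbb Ee^{\Gamma_{pi}^2/4}\le\sqrt2\,\rho n_1/k .
$$

*Step 1: decoupling.* Define

$$
Z=\sup_{\mathbf S\in\mathcal T}\big|\|\mathcal L(G\mathbf S)\|_2^2-N\|\mathbf S\|_2^2\big|,\qquad\mathcal U=\{\mathcal L(G\mathbf S):\mathbf S\in\mathcal T\}.
$$

The radius $R=\max_{u\in\mathcal U}\|u\|_2$ satisfies $R^2\le N+Z$. Let $G'$ be an independent copy of $G$. By (10) and Jensen's inequality,

$$
\mathbb EZ\le\mathbb E\sup_{\mathbf S\in\mathcal T}\big|\langle\mathcal L((G+G')\mathbf S),\mathcal L((G-G')\mathbf S)\rangle\big|.
$$

The matrices $(G\pm G')/\sqrt2$ are independent standard Gaussians, and $\mathcal T$ is symmetric. Therefore

$$
\mathbb EZ\le2\,\mathbb E\sup_{u\in\mathcal U,\ \mathbf S\in\mathcal T}\langle G',\tilde u\mathbf S^T\rangle. \tag{13}
$$

*Step 2: fixing the Gram matrices.* Condition on $G$. The matrices $\tilde u^T\tilde u/R^2$ and $\rho\,\mathbf S^T\mathbf S$ lie in the Euclidean ball of radius $\rho$ in $\mathbb R^{\rho\times\rho}$. Partition this ball into at most $\nu$ sets of diameter at most one. This divides $\mathcal U$ into cells $\mathcal U_a$ and $\mathcal T$ into cells $\mathcal T_l$. The latter do not depend on $G$.

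Choose representatives $u_a$ and $\mathbf S^{(l)}$ of the nonempty cells, and set

$$
P_a=\tilde u_a^T\tilde u_a+R^2\,\mathrm{Id},\qquad Q_l=(\mathbf S^{(l)})^T\mathbf S^{(l)}+\rho^{-1}\mathrm{Id}.
$$

Then $\tilde u^T\tilde u\preceq P_a$ on $\mathcal U_a$, and $\mathbf S^T\mathbf S\preceq Q_l$ on $\mathcal T_l$. The diagonal entries of $P_a$ are at most $2R^2$, and $\operatorname{tr}Q_l\le2$. For two points of $\mathcal U_a\times\mathcal T_l$,

$$
\|\tilde u\mathbf S^T-\tilde u'\mathbf S'^T\|_2^2\le2\|(\mathbf S-\mathbf S')P_a^{1/2}\|_2^2+2\|(\tilde u-\tilde u')Q_l^{1/2}\|_2^2 .
$$

Let $\Gamma_1,\Gamma_2$ be independent standard Gaussian matrices. Apply Sudakov–Fernique with the process

$$
\sqrt2\,\langle\Gamma_1P_a^{1/2},\mathbf S\rangle+\sqrt2\,\langle\Gamma_2Q_l^{1/2},\tilde u\rangle .
$$

By (12), the expected supremum of $\langle G',\tilde u\mathbf S^T\rangle$ on this pair of cells is at most $2Rw+\sqrt2\,\varphi_l(G)$, where

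$$
\varphi_l(G)=\mathbb E_{\zeta_l}\sup_{\mathbf S\in\mathcal T}\langle\zeta_l,\mathcal L(G\mathbf S)\rangle,\qquad\zeta_l=\mathcal L(\Gamma_2Q_l^{1/2}).
$$

By (11), each of these at most $\nu^2$ suprema is $\sqrt\rho R$-Lipschitz in $G'$. Consequently

$$
\mathbb E_{G'}\sup_{u,\mathbf S}\langle G',\tilde u\mathbf S^T\rangle\le2R(w+w')+\sqrt2\max_l\varphi_l(G). \tag{14}
$$

*Step 3: averaging over $G$.* By (10), $\mathbb E\|\zeta_l\|_2\le\sqrt{2N}$. For fixed $\zeta_l$, the entries of $G^T\tilde\zeta_l$ have variance at most $\|\zeta_l\|_2^2$. Thus (12) gives $\mathbb E\varphi_l\le\sqrt{2N}\,w$.

By (11), $\varphi_l$ is $\sqrt{2\rho N}$-Lipschitz, so $\mathbb E\max_l\varphi_l\le2\sqrt N(w+w')$. Substituting in (13) and (14),

$$
\mathbb EZ\le10\,(w+w')\sqrt{N+\mathbb EZ}.
$$

The hypothesis on $N$ now gives $\mathbb EZ\le\delta N/8$.

Let $s_+$ and $s_-$ be the maximum and minimum of $\|\mathcal B(\mathbf S)\|_2$ over $k$-sparse $\mathbf S$ of unit norm. Then $\mathbb E|s_\pm-1|\le\delta/8$, and both are $\sqrt{\rho/N}$-Lipschitz in $G$. By concentration, $1-\delta/3\le s_-\le s_+\le1+\delta/3$ with the stated probability. This implies $\delta_k\le\delta$. ∎

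### B. Proof of Theorem 2

The idea is that a decorrelating scheme observes many rank-one matrices $ax^T$ in every direction $x$. After normalization, these force a Gaussian random matrix to have many large singular values. A moment bound limits how many there can be.

We may assume that $N\ge1$. Shrinking $\mathcal H$, we may also assume that no row of any $\mathbf H\in\mathcal H$ vanishes.

*Step 1: families of rank-one matrices.* We claim that there are $\mathbf H\in\mathcal H$ and continuous matrix functions $C_j(x)$, defined for $x$ near $h_j$, with two properties.

- **(P1)** $ax^T\in\mathcal R(\mathbf H)$ for every column $a$ of $C_j(x)$.
- **(P2)** The columns of $C_1(h_1),\dots,C_{n_2}(h_{n_2})$ span a space $U$ of dimension at least $N$.

Suppose first that the scheme is lossless. The space $\{a:ax^T\in\mathcal R_0\}$ is the kernel of a matrix that is linear in $x$. Its dimension is constant on a dense open set, where it has local continuous bases. Choose $\mathbf H\in\mathcal H$ with all rows in that set, and let $C_j$ be such a basis near $h_j$. Then (P1) holds. Every row of $A_j$ lies in the span of $C_j(h_j)$, which gives (P2).

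Suppose instead that the scheme is local. Choose $\mathbf H\in\mathcal H$ to maximize $\dim\mathcal R(\mathbf H)$. Select rows of the $A_j$ whose matrices $ah_j^T$ form a basis of $\mathcal R(\mathbf H)$. By continuity and maximality, the same selection gives a basis of $\mathcal R(\mathbf H')$ for all $\mathbf H'$ near $\mathbf H$. Each $M\in\mathcal R_0$ therefore has an expansion

$$
M=\sum_l a_l(M,\mathbf H')\,h_l'^{\,T},
$$

where $a_l(M,\mathbf H')$ is continuous in $\mathbf H'$ and lies in the row space of $A_l(h'_l)$.

Let $\mathbf H'$ be $\mathbf H$ with row $j$ replaced by $x$. By locality, all terms with $l\ne j$ belong to $\mathcal R(\mathbf H)$. So does $M$, and hence so does $a_j(M,\mathbf H')x^T$. Take the vectors $a_j(M,\mathbf H')$, for $M$ in a basis of $\mathcal R_0$, as the columns of $C_j(x)$. This gives (P1), and the expansion at $\mathbf H'=\mathbf H$ gives (P2).

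*Step 2: an extremal quotient.* From now on we work over $\mathbb C$, and $\mathcal R$ is the complex span of $\mathcal R(\mathbf H)$. Consider the linear maps $\Pi:\mathbb C^{n_1}\to\mathbb C^q$, with $q\ge1$, that send the complex span of $U$ onto $\mathbb C^q$. Choose one that minimizes

$$
K=\frac{\dim(\Pi\mathcal R)}{q},
$$

and among the minimizers choose $q$ as small as possible. Put $\mathcal W=\Pi\mathcal R\subseteq\mathbb C^{q\times\rho}$ and $L=\dim\mathcal W=Kq$.

The choice $q=\dim U$ is admissible, so $K\le m/N$. Also $K\ge1$, because $\mathcal W$ contains $q$ nonzero rank-one matrices with independent left factors. By minimality,

$$
\dim(\Pi'\mathcal W)>Kq'\quad\text{for every surjection }\Pi':\mathbb C^q\to\mathbb C^{q'},\ 0<q'<q. \tag{15}
$$

Define $E(x)=\{a\in\mathbb C^q:ax^T\in\mathcal W\}$. Some $\Pi C_j(h_j)$ has rank at least $q/n_2$. By continuity and (P1), $\dim E(x)\ge q/n_2$ on a real neighborhood of $h_j$. This inequality says that certain minors, which are polynomials in $x$, vanish. They must then vanish identically, so

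$$
\dim E(x)\ge q/n_2\qquad\text{for all }x\in\mathbb C^\rho. \tag{16}
$$

Both (15) and (16) are preserved when $\mathcal W$ is replaced by $g\mathcal W$, for an invertible $q\times q$ matrix $g$.

*Step 3: scaling.* We show that, after such a replacement, an orthonormal basis $B_1,\dots,B_L$ of $\mathcal W$ satisfies

$$
\sum_rB_rB_r^*=K\,\mathrm{Id}_q. \tag{17}
$$

This is a case of the Kempf–Ness principle, as used by King [18]. We include the argument.

For $|\det g|=1$, let $f(g)$ be the Gram determinant of $gB_1,\dots,gB_L$. Since $f$ depends only on $g^*g$, we may write $g=\operatorname{diag}(e^{t_1},\dots,e^{t_q})\,O$, with $O$ unitary, $t_1\ge\dots\ge t_q$ and $\sum_pt_p=0$. By the Cauchy–Binet formula,

$$
f(g)=\sum_I|\Delta_I(O)|^2\exp\Big(2\sum_{(p,i)\in I}t_p\Big).
$$

Here $I$ ranges over sets of $L$ positions in a $q\times\rho$ array. The number $\Delta_I(O)$ is the corresponding minor of the matrix with columns $\operatorname{vec}(OB_r)$.

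Let $\nu_p(I)$ count the positions of $I$ in the first $p$ rows of the array. Call $I$ *heavy* if $\nu_p(I)>Kp$ for all $0<p<q$. Select independent coordinates of $O\mathcal W$ greedily, row by row. By (15), this produces a heavy $I$ with $\Delta_I(O)\ne0$. By compactness, $\sum_{I\text{ heavy}}|\Delta_I(O)|^2$ is bounded below by a positive constant.

For heavy $I$ we have $\nu_p(I)-Kp\ge1/q$, so summation by parts gives

$$
\sum_{(p,i)\in I}t_p=\sum_{p<q}\big(\nu_p(I)-Kp\big)(t_p-t_{p+1})\ge\frac{t_1-t_q}{q}.
$$

Thus $f\to\infty$ as $t_1-t_q\to\infty$, and $f$ attains its minimum at some $g$.

Replace $\mathcal W$ by $g\mathcal W$ and choose a new orthonormal basis. A change of basis multiplies the Gram determinant by a constant, so the minimum is now at the identity. Differentiating along $e^{sY}$, with $Y$ Hermitian and traceless, gives $\operatorname{tr}(Y\sum_rB_rB_r^*)=0$. Hence $\sum_rB_rB_r^*$ is a multiple of the identity. Its trace is $L$, which proves (17).

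*Step 4: a moment inequality.* Define $T_i:\mathbb C^q\to\mathcal W$ by letting $T_ia$ be the orthogonal projection of $ae_i^T$ onto $\mathcal W$. By the definition and (17),

$$
\sum_iT_iT_i^*=\mathrm{Id}_{\mathcal W},\qquad\sum_iT_i^*T_i=K\,\mathrm{Id}_q. \tag{18}
$$

Let $x$ have independent standard complex Gaussian entries. Put $T=\sum_ix_iT_i$ and $\mu_p=\mathbb E\operatorname{tr}(T^*T)^p$. For $a\in E(x)$ we have $\|Ta\|_2=\|x\|_2\|a\|_2$. By (16) and Jensen's inequality,

$$
\mu_p\ge\frac q{n_2}\,\mathbb E\|x\|_2^{2p}\ge\frac q{n_2}\,\rho^{\,p}. \tag{19}
$$

For an upper bound we integrate by parts, as in the usual proof of the noncommutative Khintchine inequality [19]. The two sums in (18) have different sizes, and keeping track of this saves a factor $\log K$ that we need.

The identity $\mathbb E[\bar x_iF]=\mathbb E[\partial F/\partial x_i]$ gives, for $p\ge1$,

$$
\mu_{p+1}=\sum_{l=0}^p\mathbb E\sum_i\operatorname{tr}\big[T_i^*(TT^*)^l\,T_i\,(T^*T)^{p-l}\big].
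$$

Let $(\lambda_r,u_r)$ and $(\sigma_s,v_s)$ be orthonormal eigensystems of $T^*T$ and $TT^*$. Set $\pi_{rs}=\sum_i|\langle v_s,T_iu_r\rangle|^2$. By (18), $\sum_r\pi_{rs}=1$ and $\sum_s\pi_{rs}=K$. The sum over $i$ in the $l$-th term is therefore bounded by Hölder's inequality:

$$
\sum_{r,s}\pi_{rs}\,\sigma_s^l\lambda_r^{p-l}
\le\Big(\sum_s\sigma_s^p\Big)^{l/p}\Big(K\sum_r\lambda_r^p\Big)^{1-l/p}
=K^{1-l/p}\operatorname{tr}(T^*T)^p .
$$

Since $K\ge1$,

$$
\sum_{l=0}^pK^{1-l/p}\le K+p\int_0^1K^s\,ds\le K+\frac{pK}{\max(1,\log K)}\le K\Big(1+\frac{2p}{\log(eK)}\Big).
$$

Starting from $\mu_1=Kq$, we obtain for all $p\ge0$

$$
\mu_{p+1}\le q\,K^{p+1}\Big(1+\frac{2p}{\log(eK)}\Big)^{p+1}.
$$

Compare this with (19) for $p=\lfloor\log n_2\rfloor$. Since $n_2^{1/(p+1)}\le e$,

$$
\rho\le eK\Big(1+\frac{2\log n_2}{\log(eK)}\Big). \tag{20}
$$

*Step 5: conclusion.* By the maximality of $d$ in (1),

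$$
n_2<\binom{\rho+d}{d+1}\le\Big(\frac{e(\rho+d)}{d+1}\Big)^{d+1}\le(e\kappa)^{2d}.
$$

If $K\ge\kappa$ we are done. Otherwise put $\theta=\kappa/K>1$, so that $\log(e\kappa)/\log(eK)\le1+\log\theta$. Then (20) gives $\rho\le5eKd\,(1+\log\theta)$. Since $\kappa\le1+\rho/d$ and $K\ge1$,

$$
\theta\le1+5e\,(1+\log\theta).
$$

This fails at $\theta=75$, and the left side grows faster than the right beyond that point. Hence $m/N\ge K\ge\kappa/75$. ∎

### C. Proof of Lemma 1

Let $u$ be supported on a set $T$ with $|T|\le k$, and let $x\in F$. The hypothesis gives $\|x_T\|_1\le3\|x_{T^c}\|_1$, so

$$
\|u\|_1\le\|u-x_T\|_1+3\|x_{T^c}\|_1\le3\|u-x\|_1 .
$$

Thus the quotient map $\ell_1^{n_1}\to\ell_1^{n_1}/F$ shrinks $k$-sparse vectors by a factor of at most three.

Put $s=\lfloor k/2\rfloor$ and take $s$ disjoint groups of $\lfloor n_1/s\rfloor$ coordinates. Consider the vectors with exactly one entry $\pm1/s$ in each group. They correspond to words of length $s$ over an alphabet of size $a=2\lfloor n_1/s\rfloor$.

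The Gilbert–Varshamov bound provides at least $a^{s/6}$ such words at pairwise Hamming distance at least $s/4$. The corresponding vectors have unit $\ell_1$ norm, and their differences are $k$-sparse with norm at least $1/2$. Their images are therefore $1/6$-separated in the unit ball of the quotient. Comparing volumes gives $a^{s/6}\le13^{\operatorname{codim}F}$, which proves the lemma. ∎

## References

[1] M. Golbabaee, S. Arberet and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," arXiv:1208.4505, 2012.

[2] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, pp. 589–592, 2008.

[3] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[4] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, 2012.

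[5] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326.

[6] A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[7] N. Koep, A. Behboodi and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214.

[8] I. Y. Chun and B. Adcock, "Compressed sensing and parallel acquisition," arXiv:1601.06214.

[9] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] G. Bresler and D. Tse, "3 user interference channel: Degrees of freedom as a function of channel diversity," *Proc. Allerton Conf.*, 2009.

[11] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

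[12] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[13] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[15] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[16] "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

[19] J. A. Tropp, "Second-order matrix concentration inequalities," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.
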